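# The Exact Wind Limit for Global 3D Homing via Smooth Compass-Free SO(3) Control, with Application to Source-Seeking Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which constant-speed 3D robots can be brought within a fixed distance of a source from every initial pose, and against how much wind, by locally Lipschitz, time-invariant feedback without a compass. The body angular velocity is confined to an arbitrary convex set not contained in a line through the origin. The task is solvable exactly when the robot can fly both a right-handed and a left-handed helix whose axial speeds exceed the wind bound. Below this limit, an explicit smooth memoryless law handles all unknown time-varying winds. At or above it, measuring the wind and gravity does not help, even for constant winds. Thus roll control with a fixed nonzero pitch rate suffices in light wind, while unlimited pitch and yaw control without roll fails in still air. We then prove closed-loop source seeking for heterogeneous swarms up to the same limit, from all initial attitudes and with a permanently non-degenerate deployment. This part assumes access to the swarm's covariance and ascending direction, and a deployment that is large relative to the robots' turning length and small relative to the field's length scale.

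*Keywords:* Robot swarms, Source seeking, Underactuated vehicles, Geometric control, Topological obstructions

## 1. Introduction

An underwater vehicle searching for a leak in a current, a fixed-wing drone following a signal on a windy day, and a damaged aircraft returning to a beacon share one difficulty. The vehicle cannot stop, it can rotate only in certain ways, and it must reach the source from whatever attitude it happens to have. A swarm can work out where to go by comparing its readings, but each member must still be able to go there.

Acuaviva et al. (2023) and Bautista et al. (2025) showed how a swarm can compute an ascending direction of an unknown field. Bautista and García de Marina (2025) added an attitude controller on SO(3) that aligns constant-speed robots with this direction, and gave a gain condition for keeping the deployment non-degenerate. Their analysis assumes (i) unconstrained rotation about all three axes in still air, (ii) a shared desired attitude, with some initial attitudes excluded, and (iii) a bound on the rate of the ascending direction, which is unavailable near the source. They regard roll as irrelevant to the task, and name fixed-wing robots and dispersion control as next steps.

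In this paper, we drop these three assumptions and show that roll decides whether the task can be solved globally. For a robot with speed $s$ and body angular velocity $\omega$ in a convex set $\mathcal W$, not contained in a line through the origin, the decisive quantity is

$$
\nu^*=s\,\min\Big\{\sup_{\omega\in\mathcal W\setminus\{0\}}\frac{\omega_x}{\|\omega\|},\ \sup_{\omega\in\mathcal W\setminus\{0\}}\frac{-\omega_x}{\|\omega\|}\Big\},\tag{1}
$$

where $\omega_x$ is the roll rate. Theorem 11 states that homing from every pose, against all winds of speed at most $\nu$, is possible if and only if $\nu<\nu^*$. Necessity is proved for locally Lipschitz, time-invariant laws without a compass. Theorem 17 uses the resulting controller to solve source seeking in closed loop for every $\nu<\nu^*$, provided the deployment size lies between the turning length and the field's length scale. For our guidance law and identical robots, this limit cannot be improved.

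Continuous feedback cannot globally stabilize an attitude (Bhat and Bernstein, 2000), and the recent continuous pose stabilizer of Kim et al. (2026), which also actuates the speed, excludes a set of codimension two. We avoid exceptional sets by not prescribing an attitude. Cochran et al. (2009) studied 3D source seeking for both pitch–yaw and roll-only vehicles using time-periodic probing. Steering along helices is also known for needles (Hauser et al., 2009) and sperm cells (Jikeli et al., 2015). Our necessity proof builds on the index argument of Brockett (1983), as developed by Kvalheim and Koditschek (2022), whose test would already yield the still-air obstruction. To our knowledge, the limit (1) and a controller attaining it are new.

Section 2 gives the model, a topological tool, and the problem. Section 3 constructs the controller, proves that its wind limit is optimal, and treats the swarm. Section 4 works through several airframes, and Section 5 concludes.

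## 2. Preliminaries and Problem Statement

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. Further, $e_x=[1\ 0\ 0]^\top$, $\mathbb S^2$ is the unit sphere, $\mathbb B_r\subset\mathbb R^3$ is the closed ball of radius $r$, and $\omega^\wedge u=\omega\times u$. Differential inequalities hold almost everywhere in time.

### 2.1 Robot Kinematics and Flight Envelopes

A robot with position $p\in\mathbb R^3$, attitude $R\in\mathrm{SO}(3)$ and constant speed $s>0$ obeys

$$
\dot p=sRe_x+w(t),\qquad \dot R=R\omega^\wedge,\qquad \omega\in\mathcal W .\tag{2}
$$

The *wind* $w$ is measurable, with $\|w\|\le\nu<s$. The source $p_\sigma$ is fixed. A source whose field translates with it is covered by subtracting its velocity from $w$.

The *envelope* $\mathcal W\subset\mathbb R^3$ is any nonempty convex set. It need not be bounded, have interior points, or contain the origin.

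In still air, a constant $\omega\ne0$ produces a helix whose velocity along the fixed axis $R\omega/\|\omega\|$ is

$$
h(\omega)=s\,\omega_x/\|\omega\|.\tag{3}
$$

The helix is right-handed if $h>0$, left-handed if $h<0$, and a circle if $h=0$. Straight rolling flight is the case $|h|=s$.

**Definition 1 (Helix limit).** If $\mathcal W$ lies in a line through the origin, set $\nu^*=0$. Otherwise define $\nu^*$ by (1), that is, $\nu^*=\min\{\sup h,\ \sup(-h)\}$ over $\mathcal W\setminus\{0\}$.

### 2.2 Compass-Free Steering Laws

A guidance layer supplies a vector $a$ along which the robot should advance. The robot receives it in its body frame, as $\xi=R^\top a$. Let $u=R^\top w$.

**Definition 2.** A *compass-free steering law* is a time-invariant feedback

$$
\omega=k(\xi,\zeta,u)\in\mathcal W,\qquad \dot\zeta=\ell(\xi,\zeta,u),\tag{4}
$$

with $k,\ell$ locally Lipschitz on $\mathbb R^3\times\mathcal Z\times\mathbb B_\nu$. The internal state $\zeta$ evolves in $\mathcal Z=\mathbb R^j$ or $\mathcal Z=\mathbb S^2\times\mathbb R^j$, with $j\ge0$.

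The factor $\mathbb S^2$ allows the law to use the body-frame direction of gravity. This generality serves the impossibility result. Our own controller uses only $\xi$.

### 2.3 The Total Index of a Vector Field

A continuous vector field with no zero on the boundary of a compact domain has an integer *total index* there. The index is invariant under homotopies without boundary zeros, is multiplicative under products, and vanishes if the field has no zero. If the boundary is smooth and the field points inward, the Poincaré–Hopf theorem says that the index is, up to sign, the Euler characteristic $\chi$ of the domain (Milnor, 1965).

We also use the converse Lyapunov theorem (Wilson, 1969; Fathi and Pageault, 2019). If a locally Lipschitz vector field on a manifold has a compact, invariant, globally asymptotically stable set $\mathcal A$, then there is a smooth proper function $V\ge0$ with $V^{-1}(0)=\mathcal A$ and $\dot V<0$ outside $\mathcal A$.

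The next lemma combines standard arguments; compare Bhatia and Szegő (1970) and Kvalheim and Koditschek (2022, Section 2.2).

**Lemma 3.** *Let $F$ be a forward complete, locally Lipschitz vector field on $\mathcal M=\mathbb R^3\times\mathcal Z$. Suppose that every forward solution meets a compact set $K$. Then $K$ lies in the interior of a compact domain $\mathcal N$ such that $F$ has no zero on $\partial\mathcal N$ and has nonzero total index on $\mathcal N$.*

*Proof.* Let $\phi_t$ be the flow and $K'$ a compact neighborhood of $K$. By continuity and compactness, the points of any compact set reach the interior of $K'$ within a uniformly bounded time. Applying this to $\phi_1(K')$ gives a $T$ such that every solution starting in $K'$ returns to $K'$ at a time in $[1,T]$.

Hence $K''=\bigcup_{0\le t\le T}\phi_t(K')$ is compact and forward invariant, and it absorbs every compact set. The invariant set $\mathcal A=\bigcap_{t\ge0}\phi_t(K'')$ attracts compact sets uniformly, so it is globally asymptotically stable.

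Take $V$ as above and $\mathcal N=\{V\le c\}$ with $c>\max_KV$. The field points inward on $\partial\mathcal N$, and the flow gives a deformation retraction of $\mathcal M$ onto $\mathcal N$. The total index is therefore $\pm\chi(\mathcal M)\in\{\pm1,\pm2\}$. ∎

### 2.4 The Ascending Direction and Problem Formulation

Consider $N$ robots (2), each with its own speed $s_i$, envelope $\mathcal W_i$, helix limit $\nu_i^*$ and wind $w_i$. Let $p_c$ be their centroid, $x_i=p_i-p_c$, and $P=\frac1N\sum_ix_ix_i^\top$. The deployment is *non-degenerate* if $P$ is invertible.

For a scalar field $\sigma$, the ascending direction of Acuaviva et al. (2023) is $L_\sigma=\frac1{ND^2}\sum_i\sigma(p_i)x_i$, where $D=\max_i\|x_i\|$. We use its least-squares normalization

$$
g=D^2P^{-1}L_\sigma=P^{-1}\frac1N\sum_i\sigma(p_i)x_i .\tag{5}
$$

Each robot is assumed to know $x_i$, $P$ and $g$ in its own body frame. Distributed estimators for such quantities are given by Bautista et al. (2025) and Chen et al. (2025). Their dynamics are not modeled here.

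**Assumption 4.** The field is $C^2$, with $\|\nabla^2\sigma\|_2\le M$. There are levels $\sigma_0<\sigma^*$ and a constant $\epsilon>0$ such that $\|\nabla\sigma\|\ge2\epsilon$ on the band $\{\sigma_0\le\sigma\le\sigma^*\}$.

**Problem 5.** Find steering laws that achieve the following for all initial attitudes and all winds bounded by $\nu$.

1. *Homing.* A single robot with $a=p_\sigma-p$ ends up within a fixed distance of $p_\sigma$, from every initial position.
2. *Source seeking.* A swarm that starts with $\sigma(p_c)\ge\sigma_0$ reaches a neighborhood of $\{\sigma\ge\sigma^*\}$ and stays there, while its deployment remains bounded and non-degenerate.

## 3. Two-Helix Control on SO(3) for Homing and Source Seeking

### 3.1 Advancing Along a Generic Guidance Vector

Fix $0<v<\nu^*$ and choose $\omega_+,\omega_-\in\mathcal W$ with $\pm h(\omega_\pm)>v$. We may take them linearly independent: otherwise, move $\omega_+$ slightly toward a point of $\mathcal W$ outside their common line. The unit vectors $n_\pm=\pm\omega_\pm/\|\omega_\pm\|$ then satisfy $s\,e_x^\top n_\pm>v$.

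For $b\in\mathbb S^2$, put

$$
X=1-n_+^\top b,\qquad Y=1-n_-^\top b,\qquad Z=b^\top(n_-\times n_+),\tag{6}
$$

and define the *two-helix law*

$$
\varpi(b)=\gamma\,\big[Y(1+Z)\,n_+-X(1-Z)\,n_-\big],\qquad
\frac1\gamma=\frac{Y(1+Z)}{\|\omega_+\|}+\frac{X(1-Z)}{\|\omega_-\|}.\tag{7}
$$

Here $X,Y\ge0$, $X+Y>0$ and $|Z|\le1$. Moreover, $Z\ne0$ implies $X,Y>0$. Thus $\gamma$ is finite and positive, and $\varpi$ is a smooth map into the segment $[\omega_-,\omega_+]\subset\mathcal W$.

If $b$ is a fixed direction in space seen from the body frame, and $\omega=\varpi(b)$, then

$$
\dot b=b\times\varpi(b).\tag{8}
$$

No equilibrium of a flow on the sphere is globally asymptotically stable. The law (7) accepts a second equilibrium and places it where the robot still advances quickly.

**Lemma 6.** *Every solution of (8) converges to $n_+$ or to $n_-$.*

*Proof.* The scalar triple product gives

$$
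\dot X=\gamma X(1-Z)Z,\qquad \dot Y=\gamma Y(1+Z)Z .
$$

Therefore

$$
\frac{d}{dt}\,\frac{Y}{X+Y}=\frac{2\gamma XYZ^2}{(X+Y)^2}\ge0,
$$

with equality exactly when $Z=0$. By LaSalle's principle, every limit set is an invariant subset of the great circle $Z=0$.

On this circle, $b$ and $\varpi(b)$ lie in the plane spanned by $n_\pm$, so $\dot b$ is normal to that plane. An invariant subset of the circle therefore consists of equilibria. Since $b^\top(Yn_+-Xn_-)=Y-X$, on the circle we have

$$
\gamma^{-2}\|\dot b\|^2=\|Yn_+-Xn_-\|^2-(Y-X)^2=2(1-n_+^\top n_-)XY .
$$

The only equilibria are thus $n_+$ and $n_-$. Limit sets are connected, which proves the claim. ∎

We next turn this asymptotic statement into a pointwise inequality. Below, $\nabla f$ is the gradient on the sphere.

**Lemma 7.** *There is a smooth function $f:\mathbb S^2\to\mathbb R$ such that*

$$
s\,b_x+\nabla f(b)^\top\big(b\times\varpi(b)\big)\ge v\qquad\text{for all }b\in\mathbb S^2 .\tag{9}
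$$

*Proof.* Let $\phi_t$ be the flow of (8), and set

$$
A(b,t)=\int_0^t\big(s\,e_x^\top\phi_\tau(b)-v\big)\,d\tau .
$$

Lemma 6 gives $A(b,t)\to\infty$ for each $b$. By continuity and compactness, there is a $T_0$ such that every $b$ has a time $t\le T_0$ with $A(b,t)>1$. The integrand has modulus at most $2s$, so such a time is at least $1/(2s)$.

Concatenating these intervals gives $A(b,T)\ge\lfloor T/T_0\rfloor-2sT_0$. Fix $T$ so that the right side is nonnegative, and define

$$
f(b)=\frac1T\int_0^TA(b,t)\,dt .
$$

Since $A(\phi_\tau(b),t)=A(b,t+\tau)-A(b,\tau)$, the derivative of $f$ along (8) is $A(b,T)/T-(s\,b_x-v)$. This proves (9). ∎

Fix a *turning length* $\rho\ge\max|f|+\max\|\nabla f\|$. Multiplying $\omega_\pm$ by $\lambda>0$ allows $f$ and $\rho$ to be divided by $\lambda$. Let $\beta:[0,\infty)\to[0,1]$ be smooth, zero near $0$, and equal to one on $[\rho,\infty)$. Our controller is

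$$
\omega=k(\xi)=\beta(\|\xi\|)\,\varpi\big(\xi/\|\xi\|\big)+\big(1-\beta(\|\xi\|)\big)\,\omega_+ .\tag{10}
$$

It is smooth on $\mathbb R^3$ and takes values in $[\omega_-,\omega_+]$. The function $f$ is needed only for the analysis.

**Proposition 8 (Guaranteed advance).** *Let $a(t)$ be locally Lipschitz, and apply (10) with $\xi=R^\top a$. For every initial attitude there is a locally Lipschitz function $S(t)$ with $|S|\le\rho\|a\|$ and*

$$
a^\top\dot p+\dot S\ \ge\ (v-\nu)\|a\|-\rho\|\dot a\|-2s\rho .\tag{11}
$$

*Proof.* Write $r=\|\xi\|=\|a\|$ and, when $r>0$, $b=\xi/r$. Set $S=(r-\rho)f(b)$ if $r>\rho$, and $S=0$ otherwise. We have

$$
\dot\xi=\xi\times\omega+R^\top\dot a,\qquad a^\top\dot p\ge s\,\xi_x-\nu r .
$$

Suppose $r>\rho$. The gradient of $S$ with respect to $\xi$ is $f(b)\,b+(1-\rho/r)\nabla f(b)$, whose norm is at most $\rho$. By (9),

$$
s\,\xi_x+\dot S\ \ge\ rs\,b_x+(r-\rho)(v-s\,b_x)-\rho\|\dot a\|\ \ge\ vr-2s\rho-\rho\|\dot a\| .
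$$

At almost every time with $r\le\rho$, we have $\dot S=0$ and $s\,\xi_x\ge-sr\ge vr-2s\rho$. Both cases give (11). ∎

**Proposition 9.** *Let $\nu<v<\nu^*$ and $a=p_\sigma-p$. Under (10), for every initial pose and every wind bounded by $\nu$,*

$$
\limsup_{t\to\infty}\|p(t)-p_\sigma\|\le\frac{6s\rho}{v-\nu}.
$$

*Proof.* Put $r=\|a\|$ and $V=\frac12r^2-S$. Since $\|\dot a\|\le2s$, Proposition 8 gives

$$
\dot V\le-(v-\nu)r+4s\rho,\qquad |V-\tfrac12r^2|\le\rho r .
$$

Fix $r_1>4s\rho/(v-\nu)$. While $V>\frac12r_1^2+\rho r_1$, we have $r>r_1$, so $V$ decreases at a rate bounded away from zero. Hence, for all large times,

$$
\tfrac12r^2-\rho r\le V\le\tfrac12r_1^2+\rho r_1 .
$$

This gives $r\le r_1+2\rho$. Let $r_1$ decrease to its lower bound and use $v-\nu\le s$. ∎

### 3.2 Both Helices Are Necessary

We now show that no compass-free law can handle winds of speed $\nu^*$. The idea is to follow a relative equilibrium from still air into a constant wind blowing along its rotation axis. The two signs of that wind force the two handednesses.

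**Proposition 10.** *Let $a=p_\sigma-p$, and consider a compass-free steering law and a compact set $K\subset\mathbb R^3\times\mathcal Z$. Suppose that, for every constant wind in $\mathbb B_\nu$ and every initial state, the solution exists for all $t\ge0$ and $(\xi,\zeta)$ meets $K$. Then $\nu<\nu^*$.*

*Proof.* For a constant wind, the closed loop reduces to

$$
\dot\xi=\xi\times\omega-se_x-u,\qquad \dot\zeta=\ell(\xi,\zeta,u),\qquad \dot u=u\times\omega .\tag{12}
$$

Every point of $\mathbb R^3\times\mathcal Z\times\mathbb B_\nu$ is a possible initial state. In particular, every equilibrium of (12) has $(\xi,\zeta)\in K$.

Suppose first that $\mathcal W\subset\mathbb Rn$ for a unit vector $n$, with sign chosen so that $n_x\le0$. For $u=0$, the derivative of $n^\top\xi$ is $-sn_x\ge0$. A solution starting with $n^\top\xi$ large never meets $K$. This case is therefore excluded, and $\nu^*$ is given by (1).

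Let $F$ be the vector field for $(\xi,\zeta)$ when $u=0$, and take $\mathcal N$ from Lemma 3. Fix $\bar\nu\in(\nu,s)$, and set

$$
r=\max_{\mathcal N}\|\xi\|,\qquad \delta=(s-\bar\nu)/r .
$$

For $|\mu|\le\bar\nu$, define a continuous vector field on $\mathcal D=\mathcal N\times\mathbb B_2$ by

$$
F_\mu(\xi,\zeta,n)=\Big(\xi\times\omega-se_x+\mu n,\ \ \ell(\xi,\zeta,u),\ \ \frac{\omega}{\max\{\|\omega\|,\delta\}}-n\Big).\tag{13}
$$

Here $u$ is the point of $\mathbb B_\nu$ nearest to $-\mu n$, and $\omega=k(\xi,\zeta,u)$.

*The index of $F_0$ is nonzero.* Its first two components are $F$. Scaling the first term of its last component down to zero deforms $F_0$ into $(F,-n)$ without zeros on $\partial\mathcal D$. Lemma 3 and multiplicativity give the claim.

*Every zero of $F_\mu$ satisfies $h(\omega)=\mu$.* The last component gives $\|n\|\le1$. The first then gives

$$
r\|\omega\|\ge\|\xi\times\omega\|=\|se_x-\mu n\|\ge s-\bar\nu=r\delta .
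$$

Hence $n=\omega/\|\omega\|$. Taking the inner product of the first component with $n$ yields $h(\omega)=\mu$.

*There are no boundary zeros for $|\mu|\le\nu$.* At such a zero, $u=-\mu n$ is parallel to $\omega$, so $(\xi,\zeta,u)$ is an equilibrium of (12). Thus $(\xi,\zeta)\in K$. Since also $\|n\|=1$, the zero is interior to $\mathcal D$.

By compactness, the set of $\mu$ for which $F_\mu$ has a boundary zero is closed. It therefore misses $[-\nu',\nu']$ for some $\nu'\in(\nu,\bar\nu]$. By homotopy invariance, both $F_{\nu'}$ and $F_{-\nu'}$ have zeros. Consequently, $h$ takes both values $\pm\nu'$ on $\mathcal W\setminus\{0\}$, and $\nu^*\ge\nu'>\nu$. ∎

Propositions 9 and 10 settle the first part of Problem 5.

**Theorem 11 (Exact wind limit).** *Consider the robot (2) with a convex envelope, $a=p_\sigma-p$, and $0\le\nu<s$. The following are equivalent.*

- *(a) $\nu<\nu^*$.*
- *(b) There are a smooth, bounded, memoryless law $\omega=k(\xi)\in\mathcal W$ and a radius $r$ such that $\limsup_{t\to\infty}\|p-p_\sigma\|\le r$, for every initial pose and every measurable wind bounded by $\nu$.*
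- *(c) There are a compass-free steering law and a compact set $K$ such that, for every constant wind in $\mathbb B_\nu$, every solution exists for all $t\ge0$ and $(\xi,\zeta)$ meets $K$ at least once.*

*Proof.* Proposition 9 gives (a)⇒(b). Taking $\mathcal Z=\mathbb R^0$ and $K=\mathbb B_{r+1}$ gives (b)⇒(c). Proposition 10 gives (c)⇒(a). ∎

**Remark 12.** The theorem concerns guarantees from *every* initial state. When $\nu\ge\nu^*$, the failing states may have measure zero. The necessity statement does not cover discontinuous, hybrid or time-varying laws, nor laws that use a full reference attitude, such as that of Bautista and García de Marina (2025).

### 3.3 Closed-Loop Source Seeking with a Non-Degenerate Deployment

Suppose $\nu<v<\min_i\nu_i^*$. Give each robot its own controller (10), with turning length $\rho_i$, and write

$$
s=\max_is_i,\qquad \rho=\max_i\rho_i,\qquad \Delta=v-\nu .
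$$

Choose $d>0$ and $\Lambda\ge1$ with $d^2I\preceq P(0)\preceq\Lambda d^2I$. Let $\Pi(P)$ be obtained by clipping the eigenvalues of $P$ to $[d^2,\Lambda d^2]$. This is the Frobenius projection onto the convex set of symmetric matrices with spectrum in that interval. Robot $i$ uses the guidance vector

$$
a_i=\kappa d\,m+Ex_i,\qquad m=\frac{g}{\max\{\|g\|,\epsilon\}},\qquad E=\frac{\Pi(P)-P}{d^2},\tag{14}
$$

with $\kappa=\Delta^2/(256Ns^2)$. The term $Ex_i$ is a dead-zone variant of the dispersion law of Chen et al. (2025). While the spectrum of $P$ stays in its interval, all robots receive the same vector.

We work under Assumption 4 and the scale conditions

$$
\rho\le\eta d,\qquad Md\le\eta\epsilon,\qquad \sigma^*-\sigma_0\ge\epsilon d,\tag{15}
$$

where $\eta\in(0,1]$ is sufficiently small, depending only on $N$, $\Lambda$ and $\Delta/s$.

In Lemma 13 and Propositions 14 and 15, we measure length in units of $d$, time in units of $d/s$, and the field in units of $\epsilon d$. Thus $s=d=\epsilon=1$, $\Delta\le1$, $\rho,M\le\eta$, and $\|\dot p_i\|\le2$. The letter $C$ denotes constants depending only on $N$ and $\Lambda$. With $S_i$ from Proposition 8, set

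$$
G=\nabla\sigma(p_c),\quad \Gamma=\max\{\|G\|,1\},\quad U=\tfrac14\|E\|_F^2,\quad H=U-\frac1N\sum_iS_i .
$$

**Lemma 13.** *While $\|E\|_F\le\frac12$, we have $\|\dot G\|\le2\eta$, $\|m-G/\Gamma\|\le C\eta$, $|H-U|\le C\eta$, and*

$$
\kappa\,m^\top\dot p_c-\dot H\ \ge\ \frac\Delta N\sum_i\|a_i\|-C\eta .\tag{16}
$$

*Proof.* The hypothesis gives $\frac12I\preceq P\preceq(\Lambda+\frac12)I$. Hence $x_i$, $P$, $P^{-1}$ and their time derivatives are bounded by $C$. So is $\dot E$, because $\Pi$ is nonexpansive. The Hessian bound gives $\|\dot G\|\le2\eta$.

The Taylor remainders $r_i=\sigma(p_i)-\sigma(p_c)-G^\top x_i$ satisfy $|r_i|\le C\eta$ and

$$
|\dot r_i|=\big|(\nabla\sigma(p_i)-G)^\top\dot p_i-\dot G^\top x_i\big|\le C\eta .
$$

Since $g=G+P^{-1}\frac1N\sum_ir_ix_i$, both $\|g-G\|$ and $\|\dot g\|$ are at most $C\eta$. The vectors $m$ and $G/\Gamma$ are the projections of $g$ and $G$ onto $\mathbb B_1$, so $\|m-G/\Gamma\|$ and $\|\dot m\|$ are also at most $C\eta$. It follows that $\|a_i\|,\|\dot a_i\|\le C$ and $|S_i|\le C\eta$.

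Half the squared distance from $P$ to the convex set defining $\Pi$ has gradient $P-\Pi(P)=-E$. Using $\sum_ix_i=0$, we obtain

$$
\dot U=-\tfrac12\operatorname{tr}(E\dot P)=-\frac1N\sum_i(Ex_i)^\top\dot p_i .
$$

Thus $\frac1N\sum_ia_i^\top\dot p_i=\kappa\,m^\top\dot p_c-\dot U$. Averaging (11) over the robots gives (16). ∎

**Proposition 14.** *For sufficiently small $\eta$, the solution exists for all $t\ge0$ and satisfies $\|E\|_F\le\frac12$ and $|H|\le\kappa/4$.*

*Proof.* Let $\theta=\sqrt{\kappa/8}$, so that $2\theta<\frac12$ and $\Delta\theta/\sqrt{2N}=4\kappa$. Initially $E=0$. While $\|E\|_F\le2\theta$,

$$
\frac1N\sum_i\|Ex_i\|\ge\frac1N\Big(\sum_i\|Ex_i\|^2\Big)^{1/2}=\sqrt{\frac{\operatorname{tr}(EPE)}N}\ge\frac{\|E\|_F}{\sqrt{2N}} .
$$

Also $\|a_i\|\ge\|Ex_i\|-\kappa$. Therefore, whenever $\theta\le\|E\|_F\le2\theta$, inequality (16) gives

$$
\dot H\le2\kappa-4\kappa+\Delta\kappa+C\eta\le-\kappa+C\eta<0 .
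$$

Suppose $\|E\|_F$ reaches $2\theta$ for the first time. Since its last visit to $\theta$, $U$ has increased by $3\theta^2/4$ while $H$ has decreased. For small $\eta$, this contradicts $|H-U|\le C\eta$.

Hence $\|E\|_F<2\theta$ throughout. The velocities are bounded and $P$ stays uniformly invertible, so the solution exists for all time. Finally, $U\le\theta^2=\kappa/8$, which gives $|H|\le\kappa/4$ for small $\eta$. ∎

**Proposition 15.** *For sufficiently small $\eta$, if $\sigma(p_c(0))\ge\sigma_0$, then $p_c(t)$ is within distance $1$ of $\{\sigma\ge\sigma^*\}$ for all $t\ge(4+2(\sigma^*-\sigma_0))/\Delta$.*

*Proof.* Define $\Psi=\sigma(p_c)-\Gamma H/\kappa$. Proposition 14 gives $|\Psi-\sigma(p_c)|\le\Gamma/4$. Moreover,

$$
\dot\Psi=\frac\Gamma\kappa\Big(\kappa\,(G/\Gamma)^\top\dot p_c-\dot H\Big)-\frac{\dot\Gamma H}{\kappa}.
$$

We have $|\dot\Gamma|\le2\eta$ and $\frac1N\sum_i\|a_i\|\ge\|\frac1N\sum_ia_i\|=\kappa\|m\|$. If $\|G\|\ge1$, then $\|m\|\ge1-C\eta$. Lemma 13 therefore yields

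$$
\dot\Psi\ge\Gamma\,(\Delta-C\eta/\kappa)\ge\tfrac12\Delta\|G\|\qquad\text{whenever }\|G\|\ge1 .\tag{17}
$$

First, we show that $\Psi(t_0)\ge\sigma_0+\frac12$ for some $t_0\le4/\Delta$. If $\|G(0)\|<2$, Assumption 4 forces $\sigma(p_c(0))>\sigma^*\ge\sigma_0+1$, so $t_0=0$ works. Otherwise, taking $8\eta\le\Delta$ ensures $\|G\|\ge\frac12\|G(0)\|\ge1$ on $[0,4/\Delta]$. Then (17) gives

$$
\Psi(4/\Delta)\ge\sigma_0-\tfrac14\|G(0)\|+\|G(0)\|>\sigma_0+\tfrac12 .
$$

Next, suppose $\sigma_0+\frac14\le\Psi\le\sigma^*-\frac14$. If $\|G\|<1$, then $\Gamma=1$ and $p_c$ lies in the band, contradicting Assumption 4. Thus $\dot\Psi\ge\Delta/2$ throughout this range of values. It follows that $\Psi\ge\sigma^*-\frac14$ at all the stated times.

Consider such a time. If $\|G\|<1$, then $\sigma(p_c)\ge\sigma^*-\frac12\ge\sigma_0$, and Assumption 4 forces $\sigma(p_c)>\sigma^*$. If $\|G\|\ge1$, then $\sigma(p_c)\ge\sigma^*-\frac12\|G\|$, and Taylor's theorem gives

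$$
\sigma\big(p_c+G/\|G\|\big)\ge\sigma(p_c)+\|G\|-\eta/2\ge\sigma^* .
$$

In both cases the distance is at most $1$. ∎

We return to physical units. The next result shows that, with the guidance (14), no other memoryless steering law raises the wind limit.

**Proposition 16.** *Consider identical robots with $\nu^*\le\nu<s$ in the field $\sigma(p)=-\frac M2\|p-p_\sigma\|^2$, $M>0$. Use (14) with any $\kappa,d,\epsilon>0$ and any initial deployment with $E=0$. Let $\omega_i=k(R_i^\top a_i)$, where $k:\mathbb R^3\to\mathcal W$ is locally Lipschitz. For every $r$, there are a common constant wind in $\mathbb B_\nu$, an initial centroid and initial attitudes such that $\|p_c(t)-p_\sigma\|>r$ for all $t\ge0$.*

*Proof.* Give all robots the same initial attitude and wind. As long as the deployment is unchanged, $E=0$ and they receive the same input. By uniqueness of solutions, they keep a common attitude $R$ and a constant deployment. From (5),

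$$
g=M(p_0-p_c),\qquad p_0=p_\sigma-\frac1{2N}P^{-1}\sum_i\|x_i\|^2x_i ,
$$

where $p_0$ is constant. Hence $R^\top a_i$ is a Lipschitz function of $R^\top(p_0-p_c)$.

The pair $(p_c,R)$ is thus a single robot homing to $p_0$ under a memoryless compass-free law. Its solutions are forward complete because its speed is bounded. By Proposition 10, some solution never comes within $r+\|p_0-p_\sigma\|$ of $p_0$. ∎

We can now answer the second part of Problem 5.

**Theorem 17 (Swarm source seeking).** *Consider $N$ robots (2) with convex envelopes and $\nu<v<\min_i\nu_i^*$, controlled by (10) and (14). There is an $\eta>0$, depending only on $N$, $\Lambda$ and $\Delta/s$, with the following property. Suppose that Assumption 4 and (15) hold, $d^2I\preceq P(0)\preceq\Lambda d^2I$, and $\sigma(p_c(0))\ge\sigma_0$. Then, for all initial attitudes and all measurable winds $w_i$ bounded by $\nu$:*

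1. *$\frac12d^2I\preceq P(t)\preceq(\Lambda+\frac12)d^2I$ for all $t\ge0$.*
2. *The centroid is within distance $d$ of $\{\sigma\ge\sigma^*\}$ for all*

$$
t\ \ge\ \frac{4d+2(\sigma^*-\sigma_0)/\epsilon}{v-\nu}.
$$

*In particular, suppose $-MI\preceq\nabla^2\sigma\preceq-M_0I$ with $M_0>0$, and let $p_\sigma$ be the maximizer. Take $d\ge\rho/\eta$, $\epsilon=Md/\eta$, and $P(0)$ as above. Then, from every initial centroid, conclusion 1 holds and eventually*

$$
\|p_c-p_\sigma\|\le\Big(1+\frac{2M}{\eta M_0}\Big)d .
$$

*For identical robots with $\nu^*\le\nu<s$ and the guidance (14), no common locally Lipschitz law $k(R_i^\top a_i)$ gives such a uniform bound, even for an isotropic quadratic field.*

*Proof.* Conclusions 1 and 2 are Propositions 14 and 15 in physical units.

In the strongly concave case, $\|\nabla\sigma(p)\|^2\ge2M_0(\sigma(p_\sigma)-\sigma(p))$. Hence Assumption 4 and (15) hold with $\sigma^*=\sigma(p_\sigma)-2\epsilon^2/M_0$ and any sufficiently low $\sigma_0$. The set $\{\sigma\ge\sigma^*\}$ lies within $2\epsilon/M_0$ of $p_\sigma$, which gives the bound.

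The last assertion is Proposition 16. ∎

**Remark 18.** Exact estimates are not essential. Suppose robot $i$ uses $a_i+\tilde a_i$, where $\tilde a_i$ is Lipschitz with $\|\tilde a_i\|\le\eta d$ and $\|\dot{\tilde a}_i\|\le s$. Applying Proposition 8 to this vector changes only the constants $C$ in Lemma 13. Conclusions 1 and 2 therefore persist for a smaller $\eta$.

## 4. Examples

We evaluate the limit in closed form for four airframes.

**Bank-to-turn aircraft.** Suppose $\mathcal W$ contains $[-\bar r,\bar r]\times[0,\bar q]\times\{0\}$, with $\bar r,\bar q>0$. Then $\nu^*=s$. Taking $\omega_\pm=[\pm\bar r\ \ q\ \ 0]^\top$ with $q>0$ small handles any prescribed wind bound below the airspeed. This includes the fully actuated robots of Bautista and García de Marina (2025).

**Pitch and yaw without roll.** If $\mathcal W=\{0\}\times\mathbb R^2$, then $\nu^*=0$. The robot can turn its heading in any direction at any rate, yet no compass-free law satisfies Theorem 11(c), even in still air. The same holds for the half-space $\{\omega_x\ge0\}$, where the robot can roll in one direction only.

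**Roll only.** Let the pitch rate be fixed at $q>0$, the yaw rate at zero, and let $\omega_x\in[-r_-,r_+]$ with $r_\pm>0$. Writing $\bar r=\min\{r_-,r_+\}$ and $\alpha=\arctan(q/\bar r)$,

$$
\nu^*=\frac{s\,\bar r}{\sqrt{\bar r^2+q^2}}=s\cos\alpha .
$$

The weaker roll direction sets the limit. With $\omega_\pm=[\pm\bar r\ \ q\ \ 0]^\top$, the law (7) becomes the scalar formula

$$
\omega_x=\bar r\,\frac{b_y\sin\alpha+b_z\sin2\alpha\,(1-b_x\cos\alpha)}{1-b_x\cos\alpha+b_yb_z\sin\alpha\sin2\alpha},
$$

which serves every $\nu<\nu^*$.

**A biased airframe.** Let $\mathcal W$ be the ball of radius $\bar\omega$ about a known bias $\omega_0$, with $\|\omega_0\|>\bar\omega>0$. Its directions form a spherical cap, and

$$
\nu^*=s\sin\Big(\arcsin\frac{\bar\omega}{\|\omega_0\|}-\arcsin\frac{|\omega_{0,x}|}{\|\omega_0\|}\Big).
$$

Global compass-free homing in still air is therefore possible exactly when $|\omega_{0,x}|<\bar\omega$, however large the pitch and yaw biases are.

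## 5. Conclusion

For every convex flight envelope, we found the exact wind limit of global homing by locally Lipschitz, time-invariant, compass-free feedback. Unless the envelope lies in a line through the origin, this limit is the slower of the robot's best right-handed and left-handed axial speeds. An explicit smooth law handles every smaller wind bound. Under the scale conditions (15), it also solves swarm source seeking in closed loop from all initial attitudes, without a shared desired attitude or an assumed bound on the rate of the ascending direction.

We have not computed $\rho$ and $\eta$ explicitly, and we have not treated collisions or estimator dynamics. The corresponding limit for laws that use a compass is left open.
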